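# Kernel density estimators: how rough can the kernel be in the limit theorems for weighted sup-norms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giné, Koltchinskii and Sakhanenko found the limit laws of the weighted uniform deviation $\sup_t\Psi(t)|f_n(t)-Ef_n(t)|$ of a kernel density estimator on the line, for kernels of bounded variation. We keep their regularity conditions on the density $f$, on the weight (with $\Psi f^\beta$ bounded for some $\beta<1/2$) and on the polynomially decreasing bandwidth. Among bounded, right continuous, compactly supported kernels with autocorrelation $1-C|t|^\alpha+o(|t|^\alpha)$, we determine exactly which ones obey these laws with the same norming constants. Let $N(\varepsilon)$ be the number of points needed to cut the line into intervals on which the kernel oscillates by at most $\varepsilon$. Under their tail condition, the double exponential limit always holds if $\alpha>1$. It holds for $\alpha=1$ if $\log^*N(\varepsilon)=o(\varepsilon^{-2}/\log\varepsilon^{-1})$, and for $\alpha<1$ if $\log\log N(\varepsilon)$ satisfies the same bound. We construct even, continuous probability kernels which show that neither growth condition can be weakened.

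## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with density $f$, and let

$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$

For a weight $\Psi$ on $B=\{f>0\}$, normalized so that $w=\Psi\sqrt f$ has supremum one, put

$$M_n=nh_n\sup_{t\in B}\Psi(t)|f_n(t)-Ef_n(t)|,\qquad \lambda_t=\sqrt{th_t|\log h_t|}.$$

In this paper a *kernel* is a bounded, right continuous function $K$ that vanishes outside $[-1/2,1/2]$ and has $\|K\|_2>0$. It has *exponent* $\alpha\in(0,2]$ if, for some $C_K>0$,

$$r(t):=\|K\|_2^{-2}\int K(u)K(u+t)\,du=1-C_K|t|^\alpha+o(|t|^\alpha)\quad\text{as }t\to0.\tag{1.1}$$

With $H_\alpha$ denoting Pickands' constant, let $A_n\to\infty$ be defined by

$$\sqrt{2/\pi}\;C_K^{1/\alpha}H_\alpha\int_B\Big(\frac{A_n}{w(y)}\Big)^{2/\alpha-1}e^{-A_n^2/(2w(y)^2)}\,dy=h_n .$$

Giné, Koltchinskii and Sakhanenko (2004), cited below as GKS, consider nonnegative kernels of bounded variation. Under regularity assumptions they prove that

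$$\Pr\Big\{A_n\Big(\frac{M_n}{\|K\|_2\sqrt{nh_n}}-A_n\Big)\le x\Big\}\to G(x):=e^{-e^{-x}},\qquad x\in\mathbf R,\tag{1.2}$$

if and only if

$$t\Pr\{\Psi(X)>\lambda_t\}\to0\quad\text{as }t\to\infty.\tag{1.3}$$

Their Gaussian limit theorem needs only (1.1) and covers all $\alpha\in(0,2]$. Bounded variation enters in the passage to the estimator, and it forces $\alpha\ge1$. Our goal is to find out how much of this hypothesis is needed.

Let $N_K(\varepsilon)\le\infty$ be the least number of points whose removal leaves open intervals on each of which $K$ oscillates by at most $\varepsilon$. Bounded variation gives $N_K(\varepsilon)=O(1/\varepsilon)$. Set

$$L_\alpha(x)=\log\log(x+16)\quad(0<\alpha<1),\qquad L_1(x)=1+\log^*x,$$

where $\log^*x$ is the number of times the logarithm must be applied to bring $x$ to at most one. Assume (1.3) and the conditions of Section 1.1. We prove that (1.2) holds for every kernel of exponent $\alpha>1$, and that it holds for a kernel of exponent $\alpha\le1$ whenever

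$$L_\alpha(N_K(\varepsilon))=o\Big(\frac1{\varepsilon^2\log(1/\varepsilon)}\Big)\quad\text{as }\varepsilon\to0.\tag{1.4}$$

We also prove that no weaker bound on the growth of $L_\alpha(N_K)$ suffices, even for continuous symmetric probability kernels. Thus at $\alpha=1$, the exponent of the uniform kernel, the bound $O(1/\varepsilon)$ can be relaxed to a tower of exponentials of height $o(\varepsilon^{-2}/\log\varepsilon^{-1})$, and here $o$ cannot be replaced by $O$. For the law of the logarithm, $M_n/\lambda_n\to\sqrt2\|K\|_2$ in probability, the corresponding threshold is $o(\varepsilon^{-2}\log\varepsilon^{-1})$.

Limits of the form (1.2) for kernel estimators go back to Bickel and Rosenblatt (1973); see also Rio (1994) and Giné and Nickl (2010). The law of the logarithm is due to Stute (1982), with extensions by Giné and Guillou (2002) and Giné, Koltchinskii and Zinn (2004). The most general results of either kind that we know of, including the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2014) as applied to kernel estimators, require $K$ to generate a class of VC type. This covers kernels of finite $p$-variation (Giné and Nickl (2016), Section 3.6), for which $N_K$ grows polynomially. Wu and Wu (2020) obtain upper bounds on the uniform error for certain kernels outside the VC setting.

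The closest precedent for the change at $\alpha=1$ is Hahn (1977), who characterized the second moment conditions on increments that imply the central limit theorem in $C[0,1]$. Counterexamples to that theorem built from narrow spikes go back to Strassen and Dudley (1969). We have not found the thresholds (1.4) in the literature.

Our approach is to split the estimator into its values on a grid of polynomial size and its increments inside the cells of the grid. The first part is asymptotically Gaussian for every kernel satisfying (1.1). The second part is governed by

$$\rho_K(k)=E\sup_{0\le s<k^{-b}}\sum_{i=1}^k|\Delta_s(U_i)|,\qquad \Delta_s(u)=K(s-u)-K(-u),\tag{1.5}$$

where $k\ge2$, the $U_i$ are independent and uniform on $[-1,1]$, and $b=32/\alpha$ is a convenient large exponent. Estimating $\rho_K$ amounts to counting the observations that one tiny translation can move onto spikes of $K$.

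Section 2 treats the grid. Section 3 contains the upper bound for $\rho_K$ and the construction that matches it. Theorem 8, in Section 4, gives a necessary and sufficient condition on $\rho_K$ for each of the three limit laws of GKS. Theorem 9, in Section 5, gives the thresholds. These two theorems are the main results.

### 1.1. General assumptions

The following conditions are in force throughout. They follow from the hypotheses on $h$, $f$ and $\Psi$ in Theorem 6 of GKS, after a slight increase of $\beta$.

**(A1)** $h_t$ decreases to zero and is regularly varying with exponent $-\eta$, $0<\eta<1$, and $th_t$ increases.

**(A2)** $B$ is a finite union of open intervals. The density $f$ is bounded, Hölder continuous on $B$, bounded away from zero on bounded subsets of $B$, and tends to zero at infinity.

**(A3)** $\Psi$ is positive and continuous on $B$. For some $\beta\in(0,1/2)$ and $h_0>0$, the product $\Psi(t)f(x)^\beta$ is bounded over $t\in B$, $|x-t|\le h_0$. For each $p>0$, $\Psi(x)/\Psi(t)\to1$ as $h\to0$, uniformly over $t,x\in B$ with $|x-t|\le h$ and $\Psi(t)\le h^{-p}$.

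**(A4)** $w=\Psi\sqrt f$ is piecewise monotone and $\sup_Bw=1$. On each bounded subset of $B$, the modulus of continuity of $\log w$ is $o(1/\log\delta^{-1})$.

For instance, (A1)–(A4) and (1.3) hold for a normal density, a constant weight and $h_n=n^{-1/5}$.

We write $c,C$ for positive constants that may change from line to line. "With high probability" means with probability tending to one. A kernel of exponent $\alpha$ satisfies

$$\|K(\cdot+t)-K\|_2^2\le C|t|^\alpha\quad\text{for all }t.\tag{1.6}$$

Right continuity reduces the suprema below to countable ones.

In Sections 2 and 4 we scale $K$ in the proofs so that $\|K\|_2=1$, and we put

$$h=h_n,\quad m=nh,\quad k=k_n=\lfloor m\rfloor,\quad \ell=\log(1/h),\quad T=m(f_n-Ef_n).$$

Then $\log k\asymp\ell\asymp\log n$. Every large integer is a value of $k_n$, because $0\le(n+1)h_{n+1}-nh_n\le h_{n+1}$. Laplace's method gives $A_n^2\sim2\ell$.

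Finally, let $D=B\cap(-a,a)$, with $a$ large and fixed. On $D$, the function $\log\Psi$ is bounded and has modulus of continuity $o(1/\log\delta^{-1})$.

## 2. Gaussian approximation on a grid

We use one result of GKS, namely their Theorem 2 in the localized form given by their Lemma 3 and Corollary 4. Let $\xi$ be a continuous, centered, stationary Gaussian process whose covariance $r$ has the expansion (1.1), vanishes outside $[-1,1]$, and satisfies $\sup_{|t|>\varepsilon}|r(t)|<1$ for all $\varepsilon>0$. Then, for $a$ large enough,

$$\Pr\Big\{A_n\Big(\sup_{t\in D}w(t)|\xi(t/h)|-A_n\Big)\le x\Big\}\to G(x).\tag{2.1}$$

The last two conditions on $r$ hold for every kernel, by compact support and the equality case of the Cauchy–Schwarz inequality.

The next lemma is a version of Lindeberg's method for smoothed maxima, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). Inequalities between vectors are coordinatewise, and a scalar is added to every coordinate.

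**Lemma 1.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbf R^d$, where $d\le n^C$, $|Y_{1j}|\le Cm^{-1/2}$ and $EY_{1j}^2\le C/n$. Let $\zeta$ be a centered Gaussian vector with the covariance of $Y=\sum_iY_i$. Then, uniformly in $x\in\mathbf R^d$,*

$$\Pr\{\zeta\le x-1/\ell\}-o(1)\le\Pr\{Y\le x\}\le\Pr\{\zeta\le x+1/\ell\}+o(1).$$

*Proof.* Put $\theta=\ell^3$ and $F(y)=\theta^{-1}\log\sum_je^{\theta(y_j-x_j)}$. For large $n$,

$$0\le F(y)-\max_j(y_j-x_j)\le1/(2\ell).$$

Take a smooth $\chi:\mathbf R\to[0,1]$ equal to one on $(-\infty,1/(2\ell)]$ and to zero on $[1/\ell,\infty)$, with $|\chi^{(i)}|\le C\ell^i$ for $i\le3$. Then $\chi\circ F$ lies between the indicators of $\{y\le x\}$ and $\{y\le x+1/\ell\}$. It therefore suffices to compare the expectations of $\chi(F(Y))$ and $\chi(F(\zeta))$.

Let $q(y)$ be the probability vector proportional to $(e^{\theta(y_j-x_j)})_j$. The $i$th derivative of $F$ in a direction $v$ is $\theta^{i-1}$ times the $i$th cumulant of $j\mapsto v_j$ under $q(y)$. Also $q_j(y+sv)\le e^{2\theta\|v\|_\infty}q_j(y)$ for $0\le s\le1$. Hence

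$$|\partial_v^3(\chi\circ F)(y+sv)|\le C\theta^3e^{2\theta\|v\|_\infty}\sum_jq_j(y)|v_j|^3 .$$

Replace the $Y_i$ one at a time by independent copies of $\zeta/\sqrt n$. By Taylor's formula, the total error is at most

$$Cn\theta^3\max_{v\in\{Y_1,\ \zeta/\sqrt n\}}\max_jE\big(|v_j|^3e^{2\theta\|v\|_\infty}\big).$$

For $v=Y_1$ the expectation is $O(n^{-1}m^{-1/2})$. For $v=\zeta/\sqrt n$ it is $O(n^{-3/2})$, by Cauchy–Schwarz and the bound $Ee^{4\theta\|\zeta\|_\infty/\sqrt n}\le(Cd)^{4\theta/\sqrt n}$. The error is thus $O(\ell^9m^{-1/2})\to0$. □

Let $\Gamma=hk^{-b}\mathbf Z$, and let $\pi t$ be the largest point of $\Gamma$ not exceeding $t$. Put

$$\Gamma_0=\{g\in\Gamma:[g-h,g+h]\subset D\},\qquad\Gamma_1=\{g\in\Gamma:\operatorname{dist}(g,\partial D)\le3h\}.$$

If $t\in D$ is farther than $2h$ from $\partial D$, then $\pi t\in\Gamma_0$. For the other $t\in D$, $\pi t\in\Gamma_1$. Given nonrandom signs $e(g)$, which may depend on $n$, define

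$$Y_n^\pm=m^{-1/2}\max_{g\in\Gamma_0}\big(\pm e(g)\Psi(g)T(g)\big).$$

**Proposition 2.** *For every kernel satisfying (1.1) and every choice of signs:*

(i) $\max_{\Gamma_1}|T|=O_P(\sqrt m)$;

(ii) $A_n(Y_n^+\vee Y_n^--A_n)$ *converges in distribution to $G$;*

(iii) $Y_n^+=A_n+O_P(1)$;

(iv) *for every $\kappa>0$,*

$$\limsup_n\Pr\{Y_n^+\le A_n-\kappa/A_n,\ Y_n^-\le A_n\}\le\tfrac12\big(G(-\kappa)+G(0)\big).$$

*Proof.* Let $W$ be a two-sided Brownian motion and set

$$\zeta_n(t)=h^{-1/2}\int\Big[K\Big(\frac{t-x}h\Big)-EK\Big(\frac{t-X}h\Big)\Big]\sqrt{f(x)}\,dW(x),$$

$$\xi_n(t)=h^{-1/2}\int K\Big(\frac{t-x}h\Big)dW(x).$$

The first process has the covariance of $T/\sqrt m$, and the second has the law of $\xi(\cdot/h)$. By Lemma 1 we may replace $T/\sqrt m$ by $\zeta_n$, at the cost of moving all levels by $1/\ell=o(1/A_n)$. Such a move does not affect the arguments below.

Both processes have bounded variance, and by (1.6) their increments have variance at most $C|(t-t')/h|^\alpha$. By Dudley's entropy bound, their suprema over an interval of length $6h$ are $O_P(1)$. This proves (i). The same bound gives

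$$\sup_D|\xi_n|=O_P(\sqrt\ell),\qquad\sup_{t\in D}|\xi_n(t)-\xi_n(\pi t)|=O_P(k^{-16}\sqrt\ell).$$

For $g\in\Gamma_0$, Hölder continuity of $f$ shows that $\zeta_n(g)-\sqrt{f(g)}\,\xi_n(g)$ has variance $O(h^c)$. The largest absolute value of these polynomially many Gaussian variables is $O_P(h^{c/2}\sqrt\ell)$. Together with (A4), these estimates yield

$$\max_{\Gamma_0}\Psi|\zeta_n|=\sup_Dw|\xi_n|+o_P(\ell^{-1/2}),$$

and (ii) follows from (2.1).

In the Gaussian case the pair $(Y_n^+,Y_n^-)$ is exchangeable. So by (ii), both $\Pr\{Y_n^+>A_n\}$ and $\Pr\{Y_n^+\le A_n\}$ stay away from zero. The variance of a maximum of jointly Gaussian variables is at most the largest individual variance, which here is bounded. This proves (iii).

Finally, consider the event in (iv) and the equally likely event obtained by exchanging $Y_n^+$ and $Y_n^-$. Their union is contained in $\{Y_n^+\vee Y_n^-\le A_n\}$, and their intersection is $\{Y_n^+\vee Y_n^-\le A_n-\kappa/A_n\}$. Now (iv) follows from (ii). □

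## 3. Oscillation of a kernel under small translations

In this section $k$ is an integer variable and constants may depend on $K$.

**Theorem 3.** *Let $K$ be a kernel of exponent $\alpha$. If $\alpha>1$, then $\rho_K(k)\to0$. If $\alpha\le1$, then*

$$\rho_K(k)\le C\int_0^1\min\{k,L_\alpha(N_K(\varepsilon))\}\,d\varepsilon.\tag{3.1}$$

*Proof.* We may assume that $k$ is large. Put $j_0=\lfloor b\log_2k\rfloor$, so that $k^{-b}\le2^{-j_0}\le2k^{-b}$. We let $s$ range over $[0,2^{-j_0})$ and write $s_j=2^{-j}\lfloor2^js\rfloor$. Thus $s_{j_0}=0$.

Suppose first that $\alpha>1$. The pair $(s_{j-1},s_j)$ takes $2^{j-j_0}$ values, and it is enough to take the supremum over dyadic $s$. So (1.6) gives

$$E\sup_s|\Delta_s(U_1)|\le\sum_{j>j_0}\big(C2^{j-j_0}2^{-\alpha j}\big)^{1/2}\le C2^{-\alpha j_0/2}\le Ck^{-16},$$

which proves the first claim. From now on $\alpha\le1$.

*Step 1. Grouping the dyadic levels into stages.* If $\alpha<1$, put $j_{l+1}=2j_l$. Call $u$ *active for $s$ at stage $l$* if

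$$|K(s_{j_{l+1}}-u)-K(s_{j_l}-u)|>2^{-\alpha j_l/16}.$$

If $\alpha=1$, put $j_{l+1}=\lfloor2^{j_l/16}\rfloor$. For large $k$ we then have $j_{l+1}\ge32j_l$, and hence $j_{l+2}\ge e^{j_l}$. In this case call $u$ active for $s$ at stage $l$ if

$$|K(s'_j-u)-K(s'_{j-1}-u)|>2^{-j_l/8}$$

for some $j\in(j_l,j_{l+1}]$ and some $s'$ with $s'_{j_l}=s_{j_l}$.

In both cases:

(a) activity at stage $l$ depends on $s$ only through $s_{2j_l}$;

(b) for fixed $s$, the point $U_1$ is active at stage $l$ with probability at most $C2^{-\alpha j_l/2}$;

(c) if $u$ is not active at stage $l$, then $|K(s_{j_{l+1}}-u)-K(s_{j_l}-u)|\le2^{-\alpha j_l/16}$.

For $\alpha<1$, (b) follows from (1.6) and Chebyshev's inequality. For $\alpha=1$, the same inequalities bound the probability by

$$\sum_{j_l<j\le j_{l+1}}2^{j-j_l}\cdot C2^{-j}\cdot2^{j_l/4}\le C2^{-11j_l/16},$$

and (c) follows by adding at most $2^{j_l/16}$ increments.

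*Step 2. Boundedly many points are active at each stage.* Let $q=\lceil12/\alpha\rceil$. Since $k\le C2^{\alpha j_0/32}$, we have $Ck2^{-\alpha j_l/2}\le2^{-\alpha j_l/4}$ for all $l$. By (a) and (b), the probability that, for some $l$ and some $s$, at least $q$ of $U_1,\dots,U_k$ are active is at most

$$\sum_l2^{2j_l}2^{-q\alpha j_l/4}\le\sum_l2^{-j_l}\le1/k.$$

We also note that $\sum_l2^{-\alpha j_l/16}\le Ck^{-2}\le1/k$.

*Step 3. Ending the chain.* Fix $\varepsilon\in[1/k,1]$ with $N=N_K(\varepsilon)<\infty$, and fix a corresponding set of $N$ cut points. Let $l^*$ be the first $l$ with $2^{j_l}\ge N^4$, and put $J=j_{l^*}$. The growth of $j_l$ gives $l^*\le CL_\alpha(N)$. Since $2^J\ge k^6$, we also have $2^J\ge k^3N^2$.

If $|K(s-U_i)-K(s_J-U_i)|>\varepsilon$, then $[s_J-U_i,s-U_i]$ contains a cut point. If this happens for two indices $i,i'$ and the same $s$, then $U_i-U_{i'}$ is within $2^{-J}$ of a difference of two cut points. The probability that such a pair exists is at most $k^2N^22^{-J}\le1/k$.

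Outside the two exceptional events, for every $s$, all but at most $ql^*+1$ indices satisfy $|\Delta_s(U_i)|\le\varepsilon+1/k$. Therefore

$$E\sup_s\#\{i\le k:|\Delta_s(U_i)|>2\varepsilon\}\le\min\{k,ql^*+3\}\le C\min\{k,L_\alpha(N_K(\varepsilon))\}.$$

The final bound is trivially valid when $N_K(\varepsilon)=\infty$. Now use

$$\sum_i|\Delta_s(U_i)|=2\int_0^{\|K\|_\infty}\#\{i:|\Delta_s(U_i)|>2\varepsilon\}\,d\varepsilon .$$

The range $\varepsilon<1/k$ contributes at most 2, and for $\varepsilon>1$ the integrand is at most its value at 1. This proves (3.1). □

The proof allows a bounded number of observations to be caught at each stage. We now build kernels that catch one at every stage.

Call $\varphi:(0,1]\to[1,\infty)$ a *growth function* if it is nonincreasing and $\varphi(\varepsilon)\ge\log(1/\varepsilon)$. For $0<\alpha\le1$, let $\mathcal K_\alpha(\varphi)$ be the class of kernels of exponent $\alpha$ with $L_\alpha(N_K(\varepsilon))=O(\varphi(\varepsilon))$ as $\varepsilon\to0$. Put

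$$\varepsilon_j=\tfrac12\sup\{\varepsilon\in(0,1]:\varphi(\varepsilon)\ge j\},\qquad j\ge1.$$

This sequence is positive and nonincreasing, and it tends to zero.

**Theorem 4.** *For every $0<\alpha\le1$ and every growth function $\varphi$, the class $\mathcal K_\alpha(\varphi)$ contains an even, continuous probability density $K$ such that*

$$\rho_K(k)\ge ck\varepsilon_k-1\quad\text{for all large }k.\tag{3.2}$$

*Proof. Step 1. A Hölder continuous kernel of exponent $\alpha$.* Let $p=3/\alpha-1\ge2$, and define

$$F(x)=(1-4x^2)_+|x|\sin(|x|^{-p}),\qquad K_0(x)=3(1-4x^2)_++3F(x),$$

with $F(0)=0$. Then $K_0$ is even and nonnegative, and $\int K_0\ge1$.

For small $t>0$, put $\tau=t^{1/(p+1)}=t^{\alpha/3}$ and $F_t(y)=\tau^{-1}[F(\tau y+t)-F(\tau y)]$. The bounds $|F(x)|\le|x|$ and $|F'(x)|\le C|x|^{-p}$ a.e. give

$$|F_t(y)|\le C\min\{1,|y|^{-p}\}.\tag{3.3}$$

In particular $K_0$ is Hölder continuous of order $\alpha/3$. Uniformly on compact subsets of $(0,\infty)$,

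$$F_t(y)=y\big[\sin(\tau^{-p}y^{-p}-py^{-p-1})-\sin(\tau^{-p}y^{-p})\big]+o(1),$$

and the negative half-line is analogous. The Riemann–Lebesgue lemma and (3.3) give

$$t^{-\alpha}\|F(\cdot+t)-F\|_2^2=\int F_t^2\to4\int_0^\infty y^2\sin^2\big(\tfrac p2y^{-p-1}\big)\,dy\in(0,\infty).$$

The other summand of $K_0$ is Lipschitz, so $K_0$ has exponent $\alpha$.

*Step 2. Adding spikes without changing the exponent.* Put $\delta_1=1/100$ and

$$\delta_{j+1}=\delta_j^{4/(1-\alpha)}\ \text{ if }\alpha<1,\qquad\delta_{j+1}=e^{-1/\delta_j}\ \text{ if }\alpha=1 .$$

In both cases $\delta_{j+1}\le\delta_j^4$. We use the logarithmic cutoff familiar from capacity estimates,

$$\Theta_\delta(x)=\min\Big\{1,\frac{(\log(\delta/x^2))_+}{\log(1/\delta)}\Big\},\qquad0<\delta\le\delta_1 .$$

It equals one on $[-\delta,\delta]$, vanishes outside $[-\sqrt\delta,\sqrt\delta]$, and is $1/\delta$-Lipschitz. Since $\int\log^2|1+t/x|\,dx=Ct$ for $t>0$,

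$$\|\Theta_\delta(\cdot+t)-\Theta_\delta\|_2^2\le C\min\Big\{\frac t{\log^2\delta},\sqrt\delta\Big\}\le Ct^\alpha\frac{\delta^{(1-\alpha)/2}}{|\log\delta|^{2\alpha}} .$$

For $\delta=\delta_{j+1}$, the right side is at most $Ct^\alpha\delta_j^2$.

Let $P_j=[-\frac14,\frac14]\cap\frac12\delta_j\mathbf Z$, a set of at most $2/\delta_j$ points, and define

$$S(x)=\sup_{j\ge1}\max_{z\in P_j}\varepsilon_j\Theta_{\delta_{j+1}}(x-z),\qquad K=\frac{K_0+S}{\int(K_0+S)} .$$

Let $S_J$ be the same supremum restricted to $j\le J$. It is $1/\delta_{J+1}$-Lipschitz, and $0\le S-S_J\le\varepsilon_{J+1}$. Thus $K$ is an even, continuous probability density supported in $[-1/2,1/2]$. The set $\{S>0\}$ has measure at most $4\sum_j\delta_j<1/20$. Moreover,

$$t^{-\alpha}\|S(\cdot+t)-S\|_2^2\le\sum_j\frac2{\delta_j}\,t^{-\alpha}\|\Theta_{\delta_{j+1}}(\cdot+t)-\Theta_{\delta_{j+1}}\|_2^2 .$$

The $j$th term is at most $C\delta_j$, and it tends to zero with $t$ because $\Theta_{\delta_{j+1}}$ is Lipschitz. Hence the sum tends to zero, and $K$ has exponent $\alpha$.

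*Step 3. The bound on $N_K$.* Given $\varepsilon\in(0,1]$, let $J=\lfloor\varphi(\varepsilon)\rfloor$. Then $\varepsilon_{J+1}\le\varepsilon/2$. On intervals of length $c\varepsilon^{3/\alpha}\delta_{J+1}$, the function $K_0+S_J$ oscillates by at most $\varepsilon/2$, so $K$ oscillates by at most $\varepsilon$. Since $1/\varepsilon\le e^{J+1}$,

$$N_K(\varepsilon)\le C\varepsilon^{-3/\alpha}/\delta_{J+1}\le C/\delta_{J+2}.$$

The recursion for $\delta_j$ now gives $L_\alpha(N_K(\varepsilon))\le CJ\le C\varphi(\varepsilon)$.

*Step 4 (main step). One translation catches a fixed fraction of the sample.* Let $J=\lfloor k/20\rfloor$. The event $\{|U_1|\le1/8,\ S(-U_1)=0\}$ has probability at least $1/10$. So for large $k$, with probability at least $1/2$, the sample contains $J$ such points $u_1,\dots,u_J$.

Starting from $t_0=0$, choose successively

$$t_i\in[t_{i-1},\,t_{i-1}+\delta_{J+i}/2)\quad\text{with}\quad t_i-u_i\in\tfrac12\delta_{J+i}\mathbf Z,$$

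and put $s=t_J$. Then

$$0\le s-t_i\le\tfrac12\sum_{j>J+i}\delta_j\le\delta_{J+i+1},\qquad0\le i\le J.$$

In particular $s\le\delta_{J+1}<k^{-b}$ for large $k$. For $i\ge1$, the point $t_i-u_i$ belongs to $P_{J+i}$, and $s-u_i$ lies on the flat top of the spike centered there. Consequently

$$S(s-u_i)-S(-u_i)\ge\varepsilon_{J+i}\ge\varepsilon_k .$$

The total change of $K_0$ at these points is at most $CJ\delta_{J+1}^{\alpha/3}\le1$. This proves (3.2). □

## 4. Kernel density estimators: necessary and sufficient conditions on the kernel

Let $K$ be a kernel of exponent $\alpha\in(0,2]$, and write $\rho=\rho_K$. We first show that $\rho$ controls the increments inside one cell, both from above and from below.

**Lemma 5.** *Let $Q\ge1$ and $2\le j\le k$. Let $V_1,\dots,V_n$ be i.i.d. with a density $p$ such that $np\le Qj\le n/2$ on $[-1,1]$. Put*

$$R^\pm=\sup_{0\le s<k^{-b}}\ \pm\sum_{i=1}^n\big(\Delta_s(V_i)-E\Delta_s(V_i)\big).$$

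*The following hold with constants depending only on $K$ and $Q$.*

(i) *For both signs and all $x\ge1$, $\Pr\{R^\pm>C(\rho(j)+x)\}\le e^{-x}$.*

(ii) *If $j=k$ and also $np\ge k/Q$ on $[-1,1]$, then for one of the two signs, $\Pr\{R^\pm<c\rho(k)-Cx\}\le e^{-x}$ for all $x\ge1$.*

*Proof.* Let $\rho(N,k)$ be defined as in (1.5), with $N$ summands and $0\le s<k^{-b}$. It is nondecreasing and subadditive in $N$, and $\rho(j,k)\le\rho(j)$. Put $\Sigma=\sup_s\sum_i|\Delta_s(V_i)|$. Only the $V_i$ in $[-1,1]$ contribute to it.

By thinning, these points can be realized as a subset of $N$ independent uniform points, where $N$ is binomial with mean $2Qj$. Thus $E\Sigma\le(1+2Q)\rho(j)$. Under the hypothesis of (ii), they can also be realized so as to contain $N'$ independent uniform points, where $N'$ is binomial with mean $2k/Q$. The Paley–Zygmund inequality gives $\Pr\{N'\ge k/Q\}\ge c$, and subadditivity then gives $E\Sigma\ge c\rho(k)$.

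By (1.6), both $nE\Delta_s(V_1)^2$ and $nE|\Delta_s(V_1)|$ are bounded by a constant. Hence $ER^\pm\le E\Sigma+C$. For the converse we use an argument of the kind introduced by Giné and Zinn (1984). With independent Rademacher variables $e_i$, symmetrization, contraction and desymmetrization (Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12) give

$$E\Sigma\le C+4E\sup_s\Big|\sum_ie_i\Delta_s(V_i)\Big|\le C'+8(ER^++ER^-).$$

So $ER^\pm\le C(\rho(j)+1)$ for both signs, and in case (ii), $ER^\pm\ge c\rho(k)-C$ for at least one.

It remains to apply Talagrand's inequality, in the form proved by Klein and Rio (2005). Let $R=\sup_g\sum_ig(V_i)$, over a countable class of centered functions with $|g|\le H$ and $nEg(V_1)^2\le\sigma^2$. Then each of the two events

$$\pm(R-ER)>C\big(\sqrt{(\sigma^2+H\,ER)x}+Hx\big)$$

has probability at most $e^{-x}$. For $R=R^\pm$ the right side is at most $ER/2+Cx$, and the lemma follows. □

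We apply the lemma at $g\in\Gamma$ with $V_i=(X_i-g)/h$. Then $np(v)=mf(g+hv)$, and

$$R^\pm=\sup_{t:\,\pi t=g}\pm(T(t)-T(g)).$$

Taking $x=C\log n$ makes the conclusions hold simultaneously, with high probability, at polynomially many grid points.

Put $M_n^D=\sup_D\Psi|T|$.

**Lemma 6.** *The signs $e(g)$ can be chosen so that*

$$Y_n^+\vee Y_n^-\le\frac{M_n^D}{\sqrt m}\le Y_n^+\vee Y_n^-+\frac{C\rho(k)}{\sqrt m}+o_P(\ell^{-1/2})\tag{4.1}$$

*and*

$$\frac{M_n^D}{\sqrt m}\ge Y_n^++\frac{c\rho(k)}{\sqrt m}-o_P(\ell^{-1/2}).\tag{4.2}$$

*Proof.* The first inequality in (4.1) is clear. By Lemma 5(i), with high probability $|T(t)-T(\pi t)|\le C(\rho(k)+\ell)$ for all $t\in D$. If $\pi t\in\Gamma_0$, then $\Psi(t)/\Psi(\pi t)=1+o(1/\ell)$ uniformly, while $Y_n^+\vee Y_n^-=O_P(\sqrt\ell)$. The grid values on $\Gamma_1$ are negligible by Proposition 2(i). Since $\ell/\sqrt m=o(\ell^{-1/2})$, we obtain (4.1).

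For $g\in\Gamma_0$, let $e(g)$ be the sign provided by Lemma 5(ii). With high probability, the cell of every $g\in\Gamma_0$ contains a point $t$ with

$$e(g)T(t)\ge e(g)T(g)+c\rho(k)-C\ell .$$

Apply this at a point $g$ that attains $Y_n^+$, and multiply by $\Psi(t)/\sqrt m$. As $\Psi$ is bounded above and away from zero on $D$, this gives (4.2). □

Next we treat the tails. The separation of regions according to the expected number of observations follows Giné, Koltchinskii and Zinn (2004).

Partition the line into intervals $I$ of length $h$. Let $I^+$ be the concentric interval of length $5h$, and put $\nu_I=n\Pr\{X\in I^+\}$, so that $\sum_I\nu_I=5n$. Choose $c_0>0$ with $\beta':=\beta(1+c_0)<1/2$. Call $I$ *sparse* if $\nu_I\le m^{-c_0}$ and *dense* otherwise. Let $B_s$ and $B_d$ be the parts of $B$ covered by the sparse and the dense intervals, respectively. Set

$$\sigma_a=\sup_{|x|\ge a-1}f(x)^{1/2-\beta},\qquad\rho^*(k)=\max_{2\le j\le k}(k/j)^\beta\rho(j).$$

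Let $Z_{\gamma,L}$ have distribution function $\exp(-Lx^{-1/\gamma})$, $x>0$, with $Z_{\gamma,0}=0$. Suppose that $d_t$ is regularly varying with exponent $\gamma>0$ and that

$$t\Pr\{\Psi(X)>d_t\}\to L\in[0,\infty).\tag{4.3}$$

Then $n\Pr\{\Psi(X)>xd_n\}\to Lx^{-1/\gamma}$ for all $x>0$, and therefore $\max_{i\le n}\Psi(X_i)/d_n\to_dZ_{\gamma,L}$.

**Lemma 7.** (i) *There is a constant $C$, independent of $a$, such that with high probability*

$$\sup_{t\in B_d,\ |t|\ge a}\Psi(t)|T(t)|\le C\big(\sigma_a\lambda_n+\rho^*(k)\big)+o(\lambda_n).$$

(ii) *If $d_t$ is regularly varying, $d_t\ge\lambda_t$ eventually, and (4.3) holds, then*

$$\sup_{B_s}\Psi|T|=\|K\|_\infty\max_{i\le n}\Psi(X_i)+o_P(d_n).$$

*Proof.* Put $\mu_I=m\sup_{I^+}f\ge\nu_I/5$. By (A3),

$$\Psi\le C(m/\mu_I)^\beta\quad\text{on }I\cap B.\tag{4.4}$$

In particular $\Psi\le Cm^{\beta'}$ on $B_d$.

(i) There are at most $5nm^{c_0}$ dense intervals. Use Bernstein's inequality at their grid points, and Lemma 5(i) with $j_I=\min\{k,\max\{2,\lceil\mu_I\rceil\}\}$ in their cells. With high probability, for all dense $I$,

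$$\sup_I|T|\le C\big(\sqrt{\mu_I\ell}+\ell+\rho(j_I)\big).$$

Multiply by the bound (4.4). If $I$ meets $\{|t|\ge a\}$, the first term contributes at most $C\sigma_a\lambda_n$. The second contributes at most $Cm^{\beta'}\ell=o(\lambda_n)$. The third contributes at most $C\rho^*(k)$ if $\mu_I\ge1$, since then $j_I\le2\mu_I$, and at most $Cm^{\beta'}$ otherwise.

(ii) On a sparse interval, the weighted centering term of $T$ is at most $Cm^\beta\nu_I^{1-\beta}=o(d_n)$, by (4.4). So we may consider the uncentered sum.

Fix $\varepsilon>0$, and call $X_i$ *large* if $\Psi(X_i)>\varepsilon d_n$. For a sufficiently large integer $q$, independent of $\varepsilon$, the following hold with high probability.

- No sparse $I$ has more than $q$ observations in $I^+$. Indeed, the sum of $\nu_I^{q+1}$ over sparse $I$ is at most $5nm^{-c_0q}\to0$.
- No sparse $I$ has both a large observation and a second observation in $I^+$. The probability of the contrary is at most $5m^{-c_0}n\Pr\{\Psi(X)>\varepsilon d_n\}\to0$.
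- $\Psi(t)=(1+o(1))\Psi(X_i)$ uniformly over $i\le n$ and $t\in B$ with $|t-X_i|\le h$. This follows from (A3) and $\max_i\Psi(X_i)=O_P(d_n)$.

Hence the absolute value of the weighted sum at any $t\in B_s$ is at most

$$\|K\|_\infty\max\big\{2q\varepsilon d_n,\ (1+o(1))\max_i\Psi(X_i)\big\}.$$

Conversely, $\Psi$ is bounded on bounded subsets of $B$, so for large $n$ a large observation $X_i$ lies far out in an unbounded component of $B$. For $|v|\le1/2$, the point $t=X_i+hv$ is then in $B$. It is in $B_s$ because $\Psi(t)\ge\varepsilon d_n/2\gg m^{\beta'}$. The weighted sum there equals $(1+o(1))\Psi(X_i)K(v)$. Taking the supremum over $v$ and letting $\varepsilon\to0$ proves (ii). □

The three parts of the next theorem correspond to Theorems 6, 8 and 9 of GKS.

**Theorem 8.** *Assume (A1)–(A4), and let $K$ be a kernel of exponent $\alpha\in(0,2]$.*

(a) *The limit (1.2) holds if and only if (1.3) holds and $\rho_K(k)=o(\sqrt{k/\log k})$ as $k\to\infty$.*

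(b) *Suppose that (4.3) holds with $d_t=\lambda_t$, and put $\gamma=(1-\eta)/2$. Then*

$$M_n/\lambda_n\to_d\big(\sqrt2\,\|K\|_2\big)\vee\big(\|K\|_\infty Z_{\gamma,L}\big)$$

*if and only if $\rho_K(k)=o(\sqrt{k\log k})$.*

(c) *Suppose that $d_t$ is regularly varying with exponent $\gamma$, that $d_t/\lambda_t\to\infty$, and that (4.3) holds. Then $M_n/d_n\to_d\|K\|_\infty Z_{\gamma,L}$ if and only if $\rho_K(\lfloor nh_n\rfloor)=o(d_n)$.*

*Proof. Sufficiency.* Put $d_n=\lambda_n$ in (a) and (b). In all three cases $\rho(k_n)=o(d_n)$. The sequence $d_nk_n^{-\beta}$ is regularly varying with positive exponent, so it tends to infinity and is equivalent to its running maximum. Every large $j\le k_n$ equals $k_{n'}$ for some $n'\le n$. It follows that $\rho^*(k_n)=o(d_n)$.

Choose $a$ so large that (2.1) holds and $C\sigma_a<1$ in Lemma 7(i). The variable $M_n$ is the maximum of $M_n^D$ and the two suprema in Lemma 7. By (4.1) and Proposition 2(ii),

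$$M_n^D=\sqrt2\,\lambda_n+o_P(d_n).$$

Together with Lemma 7, this gives the limits in (b) and (c). In (a) we have $L=0$, so $M_n=M_n^D$ with high probability. Moreover $\rho(k)/\sqrt m=o(1/A_n)$, and (1.2) follows from (4.1) and Proposition 2(ii).

*Necessity of the conditions on $K$.* Recall that $k_n$ takes every large integer value. If the condition in (a) fails, then along a subsequence the term $c\rho(k)/\sqrt m$ in (4.2) is at least $2\kappa/A_n$, for some $\kappa>0$. By (4.1) and (4.2), along this subsequence,

$$\Pr\{M_n/\sqrt m\le A_n\}\le\Pr\{Y_n^+\le A_n-\kappa/A_n,\ Y_n^-\le A_n\}+o(1).$$

By Proposition 2(iv), the upper limit is strictly less than $G(0)$. So (1.2) fails.

If the condition in (b) fails, then (4.2) and Proposition 2(iii) give $M_n/\lambda_n\ge\sqrt2+\kappa$ with high probability along a subsequence, for some $\kappa>0$. But the proposed limit has an atom at $\sqrt2$. If the condition in (c) fails, we obtain in the same way $M_n/d_n\ge\kappa$, whereas the proposed limit gives positive mass to $[0,\kappa)$.

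*Necessity of (1.3).* As in GKS, we pass from the sum to its largest term. The limit (1.2) implies $\Pr\{M_n>2\lambda_n\}\to0$. Let $(X_i')$ be an independent copy of the sample, and put

$$F_i(t)=\Psi(t)\Big[K\Big(\frac{t-X_i}h\Big)-K\Big(\frac{t-X_i'}h\Big)\Big].$$

Lévy's inequality, for the supremum norm over $B$, gives

$$\Pr\{\max_{i\le n}\|F_i\|>4\lambda_n\}\le4\Pr\{M_n>2\lambda_n\}\to0 .$$

Hence $n\Pr\{\|F_1\|>4\lambda_n\}\to0$.

Fix $v$ with $K(v)\ne0$, put $C_1=8/|K(v)|$, and fix $a'$ with $\Pr\{|X|\le a'\}\ge1/2$. Suppose that $\Psi(X_1)>C_1\lambda_n$ and $|X_1'|\le a'$. For large $n$, the point $t=X_1+hv$ lies in $B$ and is farther than $h$ from $X_1'$. Also $\Psi(t)>C_1\lambda_n/2$, since otherwise (A3) would give $\Psi(X_1)\le C_1\lambda_n$. So $|F_1(t)|>4\lambda_n$.

It follows that $n\Pr\{\Psi(X)>C_1\lambda_n\}\to0$, and regular variation of $\lambda_t$ gives (1.3). □

*Remark.* The conditions on the kernel in (a) and (b) do not involve $f$, $\Psi$ or $\eta$. A kernel that violates one of them makes the corresponding limit fail for every density, weight and bandwidth covered by that part.

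## 5. Sharp thresholds

We now combine Theorem 8 with the estimates of Section 3.

**Theorem 9.** *Fix $f$, $\Psi$ and $h_t$ satisfying (A1)–(A4) and (1.3).*

(a) *If $1<\alpha\le2$, then (1.2) holds for every kernel of exponent $\alpha$.*

*Now let $0<\alpha\le1$, and let $\varphi$ be a growth function.*

(b) *The limit (1.2) holds for every $K\in\mathcal K_\alpha(\varphi)$ if and only if*

$$\varphi(\varepsilon)=o\big(\varepsilon^{-2}/\log\varepsilon^{-1}\big).$$

(c) *The limit $M_n/\lambda_n\to\sqrt2\|K\|_2$ holds in probability for every $K\in\mathcal K_\alpha(\varphi)$ if and only if*

$$\varphi(\varepsilon)=o\big(\varepsilon^{-2}\log\varepsilon^{-1}\big).$$

*When the condition in (b) or (c) fails, the corresponding limit fails for an even, continuous probability kernel in $\mathcal K_\alpha(\varphi)$.*

*Proof.* Part (a) follows from Theorems 3 and 8. For the rest, put $\theta=-1$ in (b) and $\theta=1$ in (c). By Theorem 8, the limit in question holds if and only if

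$$\rho_K(k)=o\Big(\sqrt{k(\log k)^\theta}\Big).\tag{5.1}$$

Suppose that $\varphi(\varepsilon)=o(\varepsilon^{-2}(\log\varepsilon^{-1})^\theta)$. Fix $\delta>0$, and split the integral in (3.1) at $\varepsilon^*=\delta\sqrt{(\log k)^\theta/k}$. For $K\in\mathcal K_\alpha(\varphi)$, the integral is at most

$$k\varepsilon^*+o\big((\log k)^\theta/\varepsilon^*\big)=(\delta+o(1))\sqrt{k(\log k)^\theta}.$$

Since $\delta$ is arbitrary, (5.1) holds.

Otherwise, $\varphi(\varepsilon)\ge c\varepsilon^{-2}(\log\varepsilon^{-1})^\theta$ along a sequence $\varepsilon\to0$. Let $k$ be the integer part of the right side. Then $\varepsilon_k\ge\varepsilon/2\ge c'\sqrt{(\log k)^\theta/k}$, so the kernel of Theorem 4 violates (5.1). □

For example, $\varphi(\varepsilon)=\varepsilon^{-2}$ gives, for each $\alpha\le1$, a continuous kernel that obeys the law of the logarithm with the usual constant but does not obey (1.2). Faster growth changes the rate of convergence itself.

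**Corollary 10.** *Assume (A1)–(A4) and (1.3), and let $0<\alpha\le1$.*

(a) *Let $p>2$. For every $K\in\mathcal K_\alpha(\varepsilon^{-p})$,*

$$\sup_B\Psi|f_n-Ef_n|=O_P\big((nh_n)^{-1/p}\big).$$

*For some even, continuous probability kernel in this class, the left side is at least $c(nh_n)^{-1/p}$ with high probability.*

(b) *For every positive sequence $v_n\to0$, there is an even, continuous probability kernel of exponent $\alpha$ such that $v_n^{-1}\sup_B\Psi|f_n-Ef_n|\to\infty$ in probability.*

*Proof.* In (a), Theorem 3 gives $\rho(k)=O(k^{1-1/p})$. The same bound holds for $\rho^*(k)$, because $\beta<1-1/p$. The upper bound now follows from (4.1), Proposition 2(ii) and Lemma 7.

For the kernel of Theorem 4, inequality (4.2) and Proposition 2(iii) show that, with high probability,

$$\sup_B\Psi|f_n-Ef_n|\ge c\rho(k_n)/m\ge c'\varepsilon_{k_n}-C/k_n .$$

In (a) we have $\varepsilon_j=\frac12j^{-1/p}$, which gives the lower bound. In (b), put

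$$a_j=\sup_{n:\,k_n\ge j}(v_n+1/k_n)^{1/2},\qquad\varphi(\varepsilon)=\max\big\{1,\ \log\varepsilon^{-1},\ \#\{j\ge1:2a_j\ge\varepsilon\}\big\}.$$

Then $a_j$ decreases to zero, $\varphi$ is a growth function, and $\varepsilon_j\ge a_j$ for large $j$. The claim follows. □

*Remark.* The negative statements about (1.2) concern the constants $A_n$ supplied by the Gaussian theory. We do not claim that every other centering fails. Also, Theorem 9 of GKS allows $1/2\le\beta\le1$, a range that Theorem 8(c) above does not cover.
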